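\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumerate,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cdep}{\chi_{\rm dep}}
\newcommand{\cind}{\chi_{\rm ind}}
\newcommand{\dr}{d_{\rm row}}
\newcommand{\dc}{d_{\rm col}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Minimax Estimation and Inference in Unbalanced Panels and Networks with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
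\noindent
We determine how precisely a regression coefficient can be estimated when interactive fixed effects may be weak and only $n$ of the $NT$ cells of a panel or network are observed. The answer depends on the singular values of the zero--one matrix of observed cells. The usual rate $\sqrt n$ is the Frobenius norm of this matrix. With weakly dependent errors, the minimax rate is instead its spectral norm, up to a logarithm, for every pattern whose spectral norm is not accounted for by a single row or column. Even with independent errors, the rate $\sqrt n$ is attainable only if a dense subpanel holds a fixed share of the data. If cells are observed at random with probability $p$, the rate is $p\sqrt{NT}$, so no estimator is uniformly consistent on a random network with bounded average degree. For pooled balanced panels with $R$ factors each and independent errors, the rate is the Schatten norm of order $4R+2$: pooling $B$ equal panels improves precision by $B^{1/(4R+2)}$. All bounds hold in finite samples.
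\end{abstract}

\section{Introduction}

This paper studies the regression
\begin{align}\label{model}
Y_{it}=X_{it}\beta+\Gamma_{it}+U_{it},\qquad \Gamma_{it}=\sum_{r=1}^R\lambda_{ir}f_{tr},
\end{align}
when $Y_{it}$ and $X_{it}$ are observed only for $(i,t)$ in a set $\Omega$ of $n$ cells. The indices $i\le N$ and $t\le T$ may stand for units and periods, or for the two sides of a network, such as workers and firms. The loadings $\lambda_{ir}$ and factors $f_{tr}$ are unobserved and may depend on the regressor in any way. The researcher knows an upper bound $R\ge1$ on their number, but nothing about their strength. We also write $\Omega$ for the $N\times T$ indicator matrix of the observed cells, $s_j(\Omega)$ for its singular values, and $\|\Omega\|_q=(\sum_js_j(\Omega)^q)^{1/q}$ for its Schatten norms.

For balanced panels, \citet{AWZ} show that weak factors can invalidate least squares inference on $\beta$. They construct an estimator and a bias-aware confidence interval (CI) that converge at rate $\min\{N,T\}$ whatever the strength of the factors. They interpret the remaining bias as the number of nuisance parameters divided by the number of observations, and they name network data as an application. In a square panel that ratio has the order of the standard error $n^{-1/2}$, so robustness costs a constant factor. Once most cells are missing, the two orders separate. The question is then whether the bias is a defect of the method or a limit on all methods.

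We show that the cost of robustness is unbounded in general, and we compute it. With additive effects or known factors, the rate is $\sqrt n=\|\Omega\|_2$ as soon as $n$ is a large multiple of $N+T$. With interactive effects of unknown strength we obtain three results.

First, if the errors may be weakly dependent, the minimax rate is the spectral norm $s_1(\Omega)$. This holds up to one logarithm for every pattern in which $s_1(\Omega)$ is not accounted for by a single row or column. It holds up to constants when no unit or period is observed much more often than average, and the minimax error is then of order $\sqrt{NT}/n$. The estimator needs no connectivity of $\Omega$, no model for which cells are missing, and no bound or incoherence condition on $\Gamma$.

Second, independent errors do not restore the usual rate. The rate $\sqrt n$ is attainable if and only if a dense subpanel contains a fixed share of the observations (provided that no single unit or period does). If cells are observed at random with probability $p$, the minimax rate is $p\sqrt{NT}$. A robust CI must therefore be longer than a conventional one by a factor of order $p^{-1/2}$. On a random network with bounded average degree, its length cannot shrink at all.

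Third, independence does help when the observations are clustered, and the gain depends on the number of factors. If $\Omega$ is a disjoint union of balanced panels of any shapes, the minimax rate is $\|\Omega\|_{4R+2}$. Pooling $B$ equal panels thus gains $B^{1/(4R+2)}$ rather than $B^{1/2}$. With one factor, halving the error takes $64$ times as many panels. The optimal estimator is the median root of a polynomial of degree $2R+1$.

The following intuition underlies these results. A weak factor that enters both $X$ and $Y$ changes their covariance in every cell, just as a change in $\beta$ does. Only the cycles of the graph $\Omega$ can tell the two explanations apart, and a sparse pattern has few cycles relative to its number of cells.

\bigskip
\noindent{\bf Related literature}

\noindent
The large-panel theory of model \eqref{model} starts with \citet{Pesaran} and \citet{Bai}; see also \citet{MW}. \citet{BLY} and \citet{CS} study least squares in unbalanced panels with strong factors. \citet{AndoBai} consider group-specific factors. \citet{JW} relate the accuracy of estimated additive effects to the structure of the network.

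The closest papers are \citet{AWZ} and \citet{Zhu}, which allow weak factors in balanced panels. \citet{Zhu} obtains the rate $\sqrt{NT}$ under independent homoskedastic errors and a factor model for the regressor. \citet{Freeman} studies the local power of bias-aware CIs, and \citet{Alexopoulos} develops bias-robust inference on treatment effects. We know of no earlier minimax rate for $\beta$ in an unbalanced panel.

Several of our tools come from elsewhere. Combining pairwise linear estimators is due to \citet{CaiLow}, and the min--max form is that of \citet{JN}; both treat finite unions of convex sets. Removing loadings unit by unit is the quasi-differencing of \citet{ALS}, and \citet{Higgins} compresses a panel using its regressors. Sign-pattern counts for low-rank matrices appear in \citet{SAJ}. Vanishing minors are the classical tetrad restrictions of factor analysis \citep[see][]{DSS}. Cycle expansions of likelihood ratios are familiar from \citet{ALR} and \citet{MNS}. Exponents that depend on the number of components, with lower bounds by moment matching, arise for finite mixtures in \citet{HK} and \citet{WY}. Our repeated integration by parts follows \citet{NP}.

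\bigskip
Section \ref{sec:construct} sets up the problem and constructs an estimator for general patterns. Section \ref{sec:pooled} gives the estimator for pooled panels. Section \ref{sec:results} states the results, and Section \ref{sec:examples} applies them to common sampling designs. The appendix contains all proofs.

\section{Construction of estimates and confidence intervals}\label{sec:construct}

\subsection{Setup}

We identify $\R^\Omega$ with the $N\times T$ matrices that vanish outside $\Omega$, with entrywise inner product $\ip\cdot\cdot$ and norm $\|\cdot\|_F$. The nuclear norm is $\|\cdot\|_*$, and $Z$ always denotes an array of independent standard normal variables. The pattern $\Omega$ is held fixed. If it is random, all assumptions are conditional on it. Fix $K\ge1$ and $\sigma>0$.

\begin{assumption}[Effects and errors]\label{a:U}
$\operatorname{rank}(\Gamma)\le R$, and $\E[\exp\ip AU\mid X,\Gamma]\le\exp(\sigma^2\|A\|_F^2/2)$ for all $A\in\R^\Omega$.
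\end{assumption}

\begin{assumption}[Regressor]\label{a:X}
$X=H+V$ with $\E H_{it}^2\le K^2$. Given $H$, the $V_{it}$ are independent, have variance at least $1/2$, and satisfy $\E[e^{aV_{it}}\mid H]\le e^{K^2a^2/2}$ for all $a\in\R$.
\end{assumption}

\begin{assumption}[Independence and boundedness]\label{a:ind}
Given $(X,\Gamma)$, the $U_{it}$ are independent. Moreover, $|X_{it}|\le K$ and $|\Gamma_{it}|\le K\sigma$ on $\Omega$.
\end{assumption}

Assumption \ref{a:U} implies strict exogeneity. It permits heteroskedasticity and weak dependence of unknown form in both dimensions. Assumption \ref{a:X} gives the regressor an idiosyncratic component. As in \citet{AWZ}, $H$ need not have low rank, and $\Gamma$ may depend on both $H$ and $V$.

Let $\mathcal P_{\rm dep}$ be the set of models, with any $\beta\in\R$, that satisfy Assumptions \ref{a:U} and \ref{a:X}. Let $\mathcal P_{\rm ind}$ be the subset that also satisfies Assumption \ref{a:ind}. For a fixed $\alpha\in(0,1/4]$, define
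\[
\cdep(\Omega)=\inf\Big\{\chi:\ \inf_{P\in\mathcal P_{\rm dep}}P(|\hat\beta-\beta|\le\chi)\ge1-\alpha\text{ for some estimator }\hat\beta\Big\},
\]
where estimators may be randomized. Define $\cind(\Omega)\le\cdep(\Omega)$ in the same way. Each quantity is both a minimax estimation error and the half-length of the shortest uniformly valid fixed-length CI. We call $\sigma/\chi$ the rate. Constants $c,C,C_0,C_1,\ldots$ are positive and depend only on $(R,K,\alpha)$ unless stated otherwise, and $\asymp$ means equality up to such constants.

\subsection{Min--max estimators and CIs}

The assumptions are symmetric in $i$ and $t$, so suppose $N\ge T$. For a matrix $F$ with $T$ rows, let $F_i$ collect the rows for the periods in which unit $i$ is observed. Let $P_{F,i}$ be the orthogonal projector onto the column space of $F_i$. The operator $P_F$ on $\R^\Omega$ applies $P_{F,i}$ to the observations of each unit $i$, and $M_F=I-P_F$. Thus $M_FY$ contains the residuals from unit-by-unit regressions on $F$.

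\begin{definition}\label{d:est}
A matrix $A=A(X)\in\R^\Omega$ is \emph{feasible} if $\ip{M_FA}X\ge1$ for all $F\in\R^{T\times2R}$. The min--max estimator with feasible weights $A$ is
\[
\hat\beta_A=\inf_{g\in\R^{T\times R}}\ \sup_{\tilde g\in\R^{T\times R}}\ \frac{\ip{M_{[g,\tilde g]}A}{Y}}{\ip{M_{[g,\tilde g]}A}{X}} .
\]
\end{definition}

Each ratio is an instrumental variables estimate that controls for $2R$ candidate factors. If either $g$ or $\tilde g$ equals the true factor matrix $f$, then $\Gamma$ drops out. Setting $g=f$ bounds $\hat\beta_A$ from above, and setting $\tilde g=f$ bounds it from below. Hence
\begin{align}\label{basic}
|\hat\beta_A-\beta|\le\sup_{F\in\R^{T\times 2R}}|\ip{M_FA}{U}| .
\end{align}
The right side does not involve $\Gamma$. Define the norm
\[
w(A)=\E\sup_{F\in\R^{T\times2R}}|\ip{M_FA}Z| .
\]
By the sub-Gaussian comparison theorem (fact (a) in Appendix \ref{app:tools}), the right side of \eqref{basic} has conditional mean at most $C_{\rm sg}\sigma w(A)$ for a universal constant $C_{\rm sg}$. So under Assumption \ref{a:U} alone, the CI
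\begin{align}\label{CI}
\hat\beta_A\pm C_{\rm sg}\,\sigma\,w(A)/\alpha
\end{align}
has coverage at least $1-\alpha$ conditional on $(X,\Gamma)$.

\begin{remark}
If the errors are Gaussian with covariance at most $\sigma^2I$, the half-length in \eqref{CI} can be replaced by the $1-\alpha$ quantile of $\sigma\sup_F|\ip{M_FA}Z|$. This follows from Anderson's inequality.
\end{remark}

\subsection{Choice of weights}

Following \citet{AWZ}, we choose the weights by a convex program that uses only the regressor.

\begin{definition}\label{d:w}
$A^*$ minimizes $w(A)^2+\|A\|_F^2$ over feasible $A$. If no $A$ is feasible, we report the estimate zero and the CI $\R$.
\end{definition}

The construction can be applied to any subpanel $I\times J$, after transposing it if $|I|<|J|$. Discarding sparsely observed units and periods can improve the resulting bound.

\section{Implementation for pooled panels}\label{sec:pooled}

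Call $\Omega$ \emph{pooled} if it is a union of fully observed blocks of sizes $N_b\times T_b$, $b=1,\ldots,B$, that share no units and no periods. Then \eqref{model} says that each block has its own $R$ factors and loadings, and that only $\beta$ is common. The blocks may be markets or regions.

Let $m=2R+1$, and let $e_m(D)$ be the sum of the $m\times m$ principal minors of a square matrix $D$. A determinant is affine in each entry. With independent errors, an $m\times m$ minor of $Y-\tau X$ is therefore unbiased for the same minor of $\Gamma-(\tau-\beta)X$. Since $\Gamma$ has rank at most $R$, this polynomial in $\tau$ vanishes to order $R+1$ at $\beta$, and so does any linear combination of such minors. Thus $\beta$ accounts for a majority of the roots. The algorithm uses half of the units to remove large factors, which would inflate the variance, and forms the minors from the other half.

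\begin{algorithm}[Median root estimator]\label{alg}
The inputs are $Y$, $X$, $R$ and a tuning constant $L$. Carry out steps 1--3 in each block, transposed if necessary so that $N_b\ge T_b$.
\begin{enumerate}
\item Let $M_0$ project onto the right singular vectors of $X$ with singular values at most $L\sqrt{N_b}$. Assign each row to half 1 or half 2 by a fair coin, and use subscripts for the halves. Discard the block unless $\|X_jM_0\|_F^2\ge N_bT_b/L$ for $j=1,2$.
\item Let $(\mathsf Y,\mathsf X)$ be first $(Y_1M_0,X_1M_0)$ and then $(M_0X_1'Y_1M_0,M_0X_1'X_1M_0)$. Each time, find $\hat\tau$ minimizing $s_{R+1}(\mathsf Y-\tau\mathsf X)$ and record the $R$ leading right singular vectors of $\mathsf Y-\hat\tau\mathsf X$. Let $M$ project onto the vectors in the range of $M_0$ that are orthogonal to all $2R$ recorded vectors.
\item Form $p_b(\tau)=e_m\big(MX_2'(Y_2-\tau X_2)M\big)$.
\item Add the polynomials $p_b$ of the retained blocks. Report the median of the real parts of the $m$ roots of the sum (or zero if no block is retained).
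\end{enumerate}
\end{algorithm}

\begin{remark}
Averaging over $B$ equal blocks reduces the noise in the coefficients by $B^{-1/2}$. When the factors are weak, all $2R+1$ roots are close to $\beta$, and they move by the $(2R+1)$th root of that noise. This is the source of the exponent $1/(4R+2)$.
\end{remark}

\section{Minimax results}\label{sec:results}

Let $n(I,J)$ be the number of observed cells in $I\times J$. Let $\dr$ and $\dc$ be the largest numbers of observations in a row and in a column, and let $d_{\max}$ be the larger of the two.

\subsection{General results}

\begin{theorem}\label{t:upper}
There is $C_0\ge1$ such that, for every pattern and every subpanel with $n(I,J)\ge C_0\max\{|I|,|J|\}$,
\[
\cdep(\Omega)\le C\sigma\,\frac{\sqrt{|I||J|}}{n(I,J)} .
\]
The bound is attained by $\hat\beta_{A^*}$ computed on $I\times J$.
\end{theorem}

\begin{theorem}\label{t:lower}
For every pattern, $\cdep(\Omega)\ge c\sigma/(s_1(\Omega)+\log n)$.
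\end{theorem}

\begin{corollary}\label{c:spectral}\mbox{}
\begin{enumerate}[(i)]
\item If $s_1(\Omega)\ge\sqrt{C_0d_{\max}}\,\log(en)$, then
\[
\frac{c\sigma}{s_1(\Omega)}\le\cdep(\Omega)\le\frac{C\sigma\log(en)}{s_1(\Omega)} .
\]
\item If $\dr\le Kn/N$, $\dc\le Kn/T$, $n\ge C_0\max\{N,T\}$ and $s_1(\Omega)\ge\log n$, then
\[
\cdep(\Omega)\asymp\frac{\sigma}{s_1(\Omega)}\asymp\frac{\sigma\sqrt{NT}}n .
\]
\end{enumerate}
\end{corollary}

Every pattern has $s_1(\Omega)\ge\sqrt{d_{\max}}$, so the condition in (i) asks that the spectral norm exceed what one row or column produces. Some such condition is needed. A single cross section has $s_1(\Omega)=\sqrt N$, but one factor absorbs it entirely.

\subsection{Independent errors}

The proof of Theorem \ref{t:lower} uses dependent errors. The next results show how much of its conclusion survives under independence.

\begin{theorem}\label{t:cycle}
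Suppose that cells are observed independently with probabilities $\Pi=(\Pi_{it})$. This includes any fixed pattern $\Pi=\Omega$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability at least $1-\varepsilon$ over $\Omega$,
\[
\cind(\Omega)\ge c_\varepsilon\sigma/\max\{1,\|\Pi\|_4\}.
\]
\end{theorem}

\begin{corollary}\label{c:rootn}\mbox{}
\begin{enumerate}[(i)]
\item Let $\Pi_{it}=p$ with $p\min\{N,T\}\ge C_\varepsilon$. With probability at least $1-\varepsilon$, and with constants that also depend on $\varepsilon$,
\[
\cind(\Omega)\asymp\cdep(\Omega)\asymp\frac{\sigma}{p\sqrt{NT}} .
\]
\item Along any sequence of patterns with $d_{\max}/n\to0$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\cdep=O(\sigma/\sqrt n)$;
\item $\cind=O(\sigma/\sqrt n)$;
\item there are subpanels for which $n(I,J)/n$ and $n(I,J)/(|I||J|)$ stay bounded away from zero.
\end{enumerate}
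\end{enumerate}
\end{corollary}

The model behind Theorem \ref{t:cycle} has one factor that enters both $X$ and $Y$, as in the simulations of \citet{AWZ}. If $N=T$ and $p=d/N$ with $d\ge1$, the bound is of order $\sigma/d$ for every $N$.

\begin{theorem}\label{t:gauss}
For every pattern, transposed if necessary so that $\dr\le\dc$,
\[
\cind(\Omega)\ge\frac{c\,\sigma\,T^{-1/(2R+4)}}{\sqrt{\dr(\dc+\log n)}} .
\]
This holds even if the errors are known to be i.i.d.\ $N(0,\sigma^2)$.
\end{theorem}

For the patterns in Corollary \ref{c:spectral}(ii), $\sqrt{\dr\dc}\asymp s_1(\Omega)$. If also $\dc\ge\log n$, then full knowledge of a Gaussian error distribution improves on the spectral rate by a factor of order at most $T^{1/(2R+4)}$.

\subsection{Pooled panels}

\begin{theorem}\label{t:pooled}
There is $C_1$ such that, for every pooled pattern with $\min\{N_b,T_b\}\ge C_1$ for all $b$,
\[
\cind(\Omega)\asymp\frac{\sigma}{\|\Omega\|_{4R+2}}=\sigma\Big(\sum_{b=1}^B(N_bT_b)^{2R+1}\Big)^{-1/(4R+2)} .
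\]
Algorithm \ref{alg} with a suitable $L=L(K,\alpha)$ attains the upper bound. The lower bound holds even if the errors are known to be i.i.d.\ $N(0,\sigma^2)$.
\end{theorem}

Nothing is assumed about the relative sizes of $B$, $N_b$ and $T_b$. In particular, $\beta$ can be estimated consistently from many blocks of fixed size. By Theorem \ref{t:cycle}, it cannot be estimated consistently on a random network with the same numbers of nodes and observations.

\subsection{Comparison to other results in the literature}

In a balanced panel with $\min\{N,T\}\ge C_0$, Theorem \ref{t:upper} gives the rate $\sqrt{NT}$ for any ratio of $N$ to $T$. This improves on the rate $\min\{N,T\}$ of \citet{AWZ}, under stronger tail conditions than theirs. It does not need the independent homoskedastic errors or the factor model for $X$ used by \citet{Zhu}. Beyond balanced panels, counting parameters suggests an error of order $(N+T)/n$. Corollary \ref{c:spectral}(ii) shows that the correct order is $\sqrt{NT}/n$. The count is therefore sharp when $N\asymp T$, even where it far exceeds the standard error.

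Our results concern rates. We treat one regressor and do not optimize constants. Our CIs need a bound on $\sigma$, whereas the CI of \citet{AWZ} is data driven. We have no efficient algorithm for Definitions \ref{d:est} and \ref{d:w}. For independent errors, we determine the rate for random and pooled patterns but only bound it for general ones.

\section{Illustrations}\label{sec:examples}

Table \ref{tab} lists the rates for four designs. Throughout, the average numbers of observations per unit and per period exceed a sufficiently large constant. In the last two rows we also assume $s_1(\Omega)\ge\log n$.

\begin{table}[ht]
\centering
\caption{Order of the minimax rate $\sigma/\chi$}\label{tab}
\begin{tabular}{lccc}
\toprule
Pattern & $\sqrt n$ & Independent errors & Dependent errors\\
\midrule
Balanced & $\sqrt{NT}$ & $\sqrt{NT}$ & $\sqrt{NT}$\\
Observed with probability $p$ & $\sqrt{pNT}$ & $p\sqrt{NT}$ & $p\sqrt{NT}$\\
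$B$ blocks of size $N_0\times T_0$ & $\sqrt{BN_0T_0}$ & $B^{1/(4R+2)}\sqrt{N_0T_0}$ & $\sqrt{N_0T_0}$\\
Rotating, $R=1$ & $\sqrt{TN_0}$ & $T^{1/6}\sqrt{N_0}$ & $\sqrt{N_0}$\\
\bottomrule
\end{tabular}
\end{table}

In the rotating design, $N_0$ units enter in each of the periods $1,\ldots,T-d+1$ and stay for $d\le T/2$ periods. We hold $d$ fixed and let constants depend on it. Corollary \ref{c:spectral}(ii) gives the last column, so under dependence a longer survey does not improve the rate. Under independence, any $\lfloor d/2\rfloor$ consecutive cohorts share $\lfloor d/2\rfloor$ periods. The pattern therefore contains of order $T$ disjoint blocks, to which Theorem \ref{t:pooled} applies. Theorem \ref{t:gauss} gives the matching lower bound, because $2R+4=4R+2$ when $R=1$.

\appendix
\section{Proofs}

By rescaling $Y$ we set $\sigma=1$. Empty rows and columns can be deleted, so we may assume $N,T\le n$.

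\subsection{Auxiliary results}\label{app:tools}

Call a random vector $\xi$ $\nu$-sub-Gaussian if $\E e^{\ip a\xi}\le e^{\nu^2\|a\|^2/2}$ for all $a$. We use the following published results, in which the constants are universal.
\begin{enumerate}[(a)]
\item If $\xi$ is $\nu$-sub-Gaussian and $q$ is a seminorm, then $\E q(\xi)\le C_{\rm sg}\nu\,\E q(Z)$ (\citealp{Talagrand}; see also \citealp{vH}, Theorem 1.1).
\item Let $W\in\R^\Omega$ have entries $w_{it}\zeta_{it}$, where the $\zeta_{it}$ are independent random signs and $|w_{it}|\le1$. If all squared row and column norms are at most $v$, then $\E s_1(W)\le C\sqrt{v+\log n}$ \citep{BvH}.
\item For independent random sign vectors $\zeta,\tilde\zeta$ and any square matrix $D$, we have $\E\exp(\zeta'D\zeta-\tr D)\le\E\exp(4\zeta'D\tilde\zeta)$ \citep[Section 6.1]{Vershynin}.
\item Any $q\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(CDq/k)^k$ sign patterns \citep{Warren,GJ}.
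\item Under any probability measure, a class of sets with VC dimension $v$ has at most $e(v+1)(2e/\epsilon)^v$ members whose pairwise symmetric differences have measure above $\epsilon$ \citep{Haussler}.
\item If $g$ is convex with $0<\operatorname{var}g(Z)<\infty$, then $P\big(g(Z)\le\E g(Z)-u\sqrt{\operatorname{var}g(Z)}\big)\le e^{-cu^2}$ for $u>1$ \citep{PV}.
\end{enumerate}
We also use Dudley's integral, Gaussian concentration, and the Bernstein and Khintchine--Kahane inequalities. By the usual net argument, the spectral norm of a $\nu$-sub-Gaussian $a\times b$ matrix has $L^p$ norm at most $C_p\nu\sqrt{a+b}$.

All lower bounds use one observation. Suppose that two models have slopes that differ by $h$, and that their laws of $(X,Y)$ are within total variation distance $1/4$. Then $\chi\ge h/2$, since otherwise an estimator would yield a test between them with both error probabilities at most $1/4$. Under either model, any valid CI contains both slopes with probability at least $1/4$. The lower bounds therefore apply to CIs of random length as well.

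\subsection{Proof of Theorem \ref{t:upper}}

The first lemma gives covering numbers that do not depend on the ambient dimension.

\begin{lemma}\label{l:entropy}
Let $v_1,\ldots,v_q$ map a set $\Xi\subset\R^k$ into unit balls of Euclidean spaces. Suppose that, for each $j$, vector $z$ and scalar $z_0$, the condition $\ip z{v_j(\xi)}>z_0$ is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$ in $\xi$. Then, for $\epsilon\le1$, $\Xi$ has an $\epsilon$-net of size at most $(2/\epsilon)^{C_Dk}$ for the distance $q^{-1}\sum_j\|v_j(\xi)-v_j(\tilde\xi)\|$.
\end{lemma}

\begin{proof}
Associate with $\xi$ the set of triples $(j,z,z_0)$ that satisfy the condition. If these sets shatter $u\ge k$ triples, then $2^u\le(CD^2u/k)^k$ by (d). So their VC dimension is at most $C_Dk$. Let $j$ be uniform and $(z,z_0)$ standard normal. Given $j$, the sets for $\xi$ and $\tilde\xi$ disagree with probability $1/\pi$ times the angle between $(v_j(\xi),-1)$ and $(v_j(\tilde\xi),-1)$. The sine of this angle is at least $\|v_j(\xi)-v_j(\tilde\xi)\|/2$. Now apply (e) to a maximal $\epsilon$-separated set.
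\end{proof}

\begin{lemma}\label{l:width}
Let $N\ge T$, let $\tilde Z$ be an independent copy of $Z$, and let $F$ range over $\R^{T\times r}$. For every pattern,
\[
\text{(i)}\quad\E\sup_F\|P_FZ\|_F^2\le C_rN,\qquad\text{(ii)}\quad\E\sup_F|\ip{\tilde Z}{P_FZ}|\le C_r\sqrt{NT}.
\]
\end{lemma}

\begin{proof}
(i) We have $\sup_F\|P_FZ\|_F=\sup\ip Z{\gamma}/\|\gamma\|_F$, where $\gamma\ne0$ ranges over the restrictions to $\Omega$ of matrices $\Lambda F'$ with $\Lambda\in\R^{N\times r}$. The condition $\ip z\gamma>z_0\|\gamma\|_F$ is decided by the signs of $\ip z\gamma$ and $\ip z\gamma^2-z_0^2\|\gamma\|_F^2$. These have degree at most four in $(\Lambda,F)$. Lemma \ref{l:entropy}, with $q=1$ and $k=r(N+T)$, and Dudley's integral bound the mean of the supremum by $C\sqrt{rN}$. The supremum is 1-Lipschitz in $Z$, so its variance is at most one.

(ii) Let $a_j$ be the $j$th elementary symmetric function of the eigenvalues of $F_i'F_i$, which is a polynomial in $F$. The rank $\ell$ of $F_i$ is the largest $j$ with $a_j>0$, and
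\[
P_{F,i}=a_\ell^{-1}\sum_{j=1}^\ell(-1)^{j-1}a_{\ell-j}(F_iF_i')^j .
\]
So Lemma \ref{l:entropy} applies to $v_i(F)=P_{F,i}/\sqrt r$, with $k=rT$. Put $\rho(F,G)=N^{-1}\sum_i\|P_{F,i}-P_{G,i}\|_F$. As an operator on $\R^\Omega$, $P_F-P_G$ has spectral norm at most one and squared Frobenius norm at most $\sqrt{2r}N\rho(F,G)$.

Let $\delta=T/N$ and $\epsilon_j=2^{-2^j}$. Let $j^*$ be the first $j\ge0$ with $\epsilon_j\le\delta^2$, so that $2^{j^*}\le C\log(e/\delta)$. Take $\epsilon_j$-nets for $\rho$ with log cardinality at most $C_rT2^j$, and let $F^{(j)}$ be the point of the $j$th net closest to $F$. For any $q$ operators $Q$ of spectral norm at most one, Bernstein's inequality gives
\[
\E\max_Q|\ip{\tilde Z}{QZ}|\le C\big(\max_Q\|Q\|_F\sqrt{\log 2q}+\log2q\big).
\]
Apply this to the operators $P_{F^{(0)}}$ and to the increments $P_{F^{(j)}}-P_{F^{(j-1)}}$. This yields
\[
\E\sup_F|\ip{\tilde Z}{P_{F^{(j^*)}}Z}|\le C_r\Big(\sqrt{NT}+\sum_{j=1}^{j^*}\big(\sqrt{NT\epsilon_{j-1}2^j}+T2^j\big)\Big)\le C_r\sqrt{NT},
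\]
since $T\log(e/\delta)\le C\sqrt{NT}$.

It remains to treat $Q=P_F-P_G$ with $\rho(F,G)\le\delta^2$. We have $\|P_{F,i}-P_{G,i}\|_F\le\delta$ outside some set $S$ of $N\delta=T$ units. With $\bar P=P_{[F,G]}$ we have $Q=\bar PQ\bar P$. Writing $Z_S$ for the rows of $Z$ in $S$, we obtain
\[
|\ip{\tilde Z}{QZ}|\le\delta\|\bar P\tilde Z\|_F\|\bar PZ\|_F+\|\bar P\tilde Z_S\|_F\|\bar PZ_S\|_F .
\]
By (i) with $2r$ columns, the first term has expected supremum at most $C_r\delta N=C_rT$. For the second, apply (i) to each set $S$ and combine Gaussian concentration with a union bound. Its expected supremum is at most $C_r(T+\log\binom NT)\le C_r\sqrt{NT}$.
\end{proof}

We now prove the theorem. Subpanels inherit the assumptions, so let $I\times J$ be the whole panel, with $N\ge T$. Given $H$, the variable $\ip VX$ has mean at least $n/2$ and variance at most $C(n+\|H\|_F^2)$. Hence
\begin{align}\label{VX}
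P(\ip VX<n/4)\le C/n .
\end{align}
The array $V$ is $K$-sub-Gaussian. By (a), Lemma \ref{l:width} and $n\le NT$, we have $\E\sup_F\|P_FV\|_F\le C\sqrt N$ and $\E w(V)\le C\sqrt{NT}$. So for large $C_0$, with probability at least $1-\alpha/2$, we have $w(V)+\|V\|_F\le C\sqrt{NT}$ and, for all $F$,
\[
\ip{M_FV}X\ge\ip VX-\|P_FV\|_F\|X\|_F\ge n/4-C\sqrt{Nn}\ge n/8 .
\]
On this event $8V/n$ satisfies the constraints in Definition \ref{d:w}, so $w(A^*)\le C\sqrt{NT}/n$. Applying \eqref{CI} at level $\alpha/2$ completes the proof.\qed

\subsection{Proof of Theorem \ref{t:lower}}

Let $s=s_1(\Omega)$. The Perron--Frobenius theorem, applied to each connected component, gives positive vectors $x\in\R^N$ and $y\in\R^T$ with $\Omega y\le sx$ and $\Omega'x\le sy$. Let $X$ consist of independent random signs on $\Omega$. Write $X=X^{(1)}+X^{(2)}$, where $X^{(1)}$ retains the cells with $x_i\le y_t$, and put
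\[
W_{it}=\sqrt{x_i/y_t}\,X^{(1)}_{it}.
\]
The entries of $W$ are at most one in absolute value. Its squared column norms are at most $\sum_i\Omega_{it}x_i/y_t\le s$. On retained cells $x_i/y_t\le y_t/x_i$, so its squared row norms are at most $\sum_t\Omega_{it}y_t/x_i\le s$. By (b), $s_1(W)^2\le C(s+\log n)$ with probability at least $7/8$.

Let $\zeta\in\{\pm1\}^T$ be uniform, and define the rank-one matrix $G_1=\lambda f'$ by
\[
\lambda_i=hx_i^{-1/2}(W\zeta)_i,\qquad f_t=y_t^{1/2}\zeta_t .
\]
Then $\E[G_1\mid X]=hX^{(1)}$. For $A\in\R^\Omega$ we have $\ip A{G_1}=h\zeta'D\zeta$ with $D=W'\diag(x)^{-1/2}A\diag(y)^{1/2}$. By the Cauchy--Schwarz inequality, every sign vector $\tilde\zeta$ satisfies
\[
\|D\tilde\zeta\|^2\le s_1(W)^2\sum_i\Big(\sum_tA_{it}^2\Big)\frac{(\Omega y)_i}{x_i}\le s\,s_1(W)^2\|A\|_F^2 .
\]
Thus (c) gives $\E[\exp\ip A{G_1-hX^{(1)}}\mid X]\le\exp(8h^2s\,s_1(W)^2\|A\|_F^2)$. Exchanging rows and columns gives a rank-one matrix $G_2$ with conditional mean $hX^{(2)}$ and the analogous bound. Take $G_1$ and $G_2$ independent given $X$.

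Let $h=c/(s+\log n)$. For $X$ in an event of probability at least $3/4$, both $G_j-hX^{(j)}$, restricted to $\Omega$, are $2^{-1/2}$-sub-Gaussian given $X$. On this event, define two models:
\begin{align*}
\beta&=0,&\Gamma&=G_1,&U&=Z/\sqrt2-(G_2-hX^{(2)});\\
\beta&=h,&\Gamma&=-G_2,&U&=Z/\sqrt2+(G_1-hX^{(1)}).
\end{align*}
Off the event, let $\Gamma=0$ and $U=Z$ in both. Both models belong to $\mathcal P_{\rm dep}$, and they produce the same $Y$ on the event. Their total variation distance is therefore at most $1/4$.\qed

\subsection{Proof of Corollary \ref{c:spectral}}\label{app:kappa}

Let $\kappa=\max_{I,J}n(I,J)/\sqrt{|I||J|}$. Since $n(I,J)\le d_{\max}\min\{|I|,|J|\}$, a maximizer satisfies $\kappa^2\le d_{\max}\,n(I,J)/\max\{|I|,|J|\}$. Theorem \ref{t:upper} therefore shows that
\begin{align}\label{kappa}
\cdep\le C/\kappa\quad\text{whenever}\quad\kappa^2\ge C_0d_{\max}.
\end{align}
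Let $x$ and $y$ be nonnegative unit vectors with $x'\Omega y=s_1(\Omega)$. Put $I_a=\{i:x_i>a\}$ and $J_b=\{t:y_t>b\}$. With the entries of $x$ in decreasing order,
\[
\int_0^\infty\sqrt{|I_a|}\,da=\sum_jx_j(\sqrt j-\sqrt{j-1})\le\sqrt{\log(eN)},
\]
and likewise for $y$. Hence $s_1(\Omega)=\iint n(I_a,J_b)\,da\,db\le\kappa\log(en)$. Part (i) follows from \eqref{kappa} and Theorem \ref{t:lower}. Part (ii) follows from Theorems \ref{t:upper} and \ref{t:lower} and the inequalities $n/\sqrt{NT}\le s_1(\Omega)\le\sqrt{\dr\dc}$.\qed

\subsection{Proofs of Theorem \ref{t:cycle} and Corollary \ref{c:rootn}}

Let $0<\eta\le1/2$. In the first model, draw independent random signs $u_i$ and $v_t$. Given these, all $X_{it}$ and $Y_{it}$ are independent, take values $\pm1$, and have mean $\eta u_iv_t$. This model has $\beta=0$ and $\Gamma=H=\eta uv'$. In the second model the pairs $(X_{it},Y_{it})\in\{\pm1\}^2$ are i.i.d.\ with probabilities $(1+\eta^2xy)/4$. It has $\beta=\eta^2$ and $\Gamma=H=0$. Both belong to $\mathcal P_{\rm ind}$ by Hoeffding's lemma.

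The likelihood ratio of the first model to the second is
\[
\mathcal L=\E_{u,v}\prod_{(i,t)\in\Omega}(1+u_iv_t\psi_{it}),\qquad\psi_{it}=\frac{\eta(X_{it}+Y_{it})}{1+\eta^2X_{it}Y_{it}} .
\]
Under the second model the $\psi_{it}$ are independent, with mean zero and variance $\theta=2\eta^2/(1+\eta^2)$. Averaging over $(u,v)$ retains only the sets $S$ of cells that meet every row and column an even number of times. Each such set is a union of edge-disjoint cycles $\mathcal C$ of the bipartite graph $\Omega$. Therefore
\[
\E\mathcal L^2=\sum_{S\text{ even}}\theta^{|S|}\le\prod_{\mathcal C}(1+\theta^{|\mathcal C|})\le\exp\sum_{\mathcal C}\theta^{|\mathcal C|}.
\]
For $k\ge2$, the expected number of cycles of length $2k$ is at most $\tr[(\Pi\Pi')^k]\le\|\Pi\|_4^{2k}$. Take $\eta^2=c_\varepsilon/\max\{1,\|\Pi\|_4\}$. By Markov's inequality, $\sum_{\mathcal C}\theta^{|\mathcal C|}\le1/5$ with probability at least $1-\varepsilon$. The total variation distance is then at most $\frac12(e^{1/5}-1)^{1/2}<1/4$. This proves the theorem.

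For part (i) of the corollary, $\|\Pi\|_4=p\sqrt{NT}$, and $n\ge pNT/2$ with probability at least $1-4/(pNT)$. Apply Theorems \ref{t:upper} and \ref{t:cycle}.

In part (ii), the two ratios in (c) are at most one, and their largest product is $\kappa^2/n$. So (c) says that $\kappa^2/n$ is bounded away from zero. This implies (a) by \eqref{kappa}, and (a) implies (b). By Theorem \ref{t:cycle}, (b) implies that $\|\Omega\|_4^4/n^2$ is bounded away from zero. Let $I(t)$ be the set of units observed in period $t$, and $J(i)$ the set of periods in which unit $i$ is observed. Then
\[
\|\Omega\|_4^4=\sum_{(i,t)\in\Omega}n(I(t),J(i))\le\kappa\sum_{(i,t)\in\Omega}\sqrt{|J(i)||I(t)|}\le\kappa\,s_1(\Omega)\,n\le\kappa n^{3/2},
\]
which gives (c).\qed

\subsection{Proof of Theorem \ref{t:gauss}}

\emph{Step 1: a curve.} We construct a smooth curve $\theta:[0,\pi]\to\R^{R+1}$, depending only on $R$, with three properties:
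\begin{itemize}
\item the power sums $\sum_r\theta_r^j$ are constant for $2\le j\le R+1$;
\item both endpoints have a zero coordinate;
\item $\sum_r\theta_r$ differs between the endpoints.
\end{itemize}
Write $\theta=(a,\rho\cos s,\rho\sin s)$ with $a\in\R^{R-1}$, and let $a^0=(1,\ldots,R-1)$. Require the power sums of $\theta$ of orders $3,\ldots,R+1$ to equal those of $a^0$. The Jacobian in $a$ is a nonsingular scaled Vandermonde matrix. So for small $\rho$ there is a smooth solution $a(\rho,s)=a^0+O(\rho^3)$, with $\partial_\rho a=O(\rho^2)$. (For $R=1$ there is nothing to solve.) Then $\|\theta\|^2-\|a^0\|^2=\rho^2+O(\rho^3)$ has a positive derivative in $\rho$ for small $\rho>0$. Setting it equal to a small $\epsilon^2$ defines a smooth $\rho(s)=\epsilon+O(\epsilon^2)$. The sums $\sum_r\theta_r$ at $s=0$ and $s=\pi$ differ by $2\epsilon+O(\epsilon^2)$.

\emph{Step 2: a path of models.} Let $X$ consist of independent random signs on $\Omega$, with rows $X_i'$. By (b), $s_1(X)^2\le C(\dc+\log n)$ with probability at least $0.95$. Fix such an $X$. Let $\xi$ stack independent vectors $\xi_r\sim N(0,I_T)$, $r\le R+1$, and set
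\[
\beta=-h\sum_r\theta_r(s),\qquad\Gamma=hX\sum_r\theta_r(s)\xi_r\xi_r',\qquad U=Z .
\]
At the endpoints $\Gamma$ has rank at most $R$, and the slopes differ by $ch$. For a cell $\omega=(i,t)$, let $S_\omega$ be the symmetric part of $X_i\iota_t'$, where $\iota_t$ is the $t$th coordinate vector. Put $D_\omega=h\diag(\theta)\otimes S_\omega$. Then $Y_\omega=\xi'D_\omega\xi-\tr D_\omega+Z_\omega$.

\emph{Step 3: distance between the endpoints.} Let $g$ be smooth with bounded derivatives and $|g|\le1$. With a dot for the derivative in $s$,
\[
\frac d{ds}\E g(Y)=\sum_\omega\E\big[(\xi'\dot D_\omega\xi-\tr\dot D_\omega)\,\partial_\omega g(Y)\big].
\]
For any matrix $Q$ and any derivative $G$ of $g$, Gaussian integration by parts in $\xi$ gives
\[
\E[(\xi'Q\xi-\tr Q)G(Y)]=2\sum_\omega\E[\xi'QD_\omega\xi\;\partial_\omega G(Y)].
\]
The trace of $\dot D_{\omega_1}D_{\omega_2}\cdots D_{\omega_j}$ is a multiple of $\sum_r\dot\theta_r\theta_r^{j-1}$, which is zero for $2\le j\le R+1$. We can therefore apply the identity $R+1$ times. With $k=R+2$,
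\[
\frac d{ds}\E g(Y)=2^{k-1}\sum_{\omega_1,\ldots,\omega_k}\E\big[\xi'\dot D_{\omega_1}D_{\omega_2}\cdots D_{\omega_k}\xi\;\partial_{\omega_1}\cdots\partial_{\omega_k}g(Y)\big].
\]
Bessel's inequality for the Hermite expansion in $Z$ gives $\sum(\E[\partial_{\omega_1}\cdots\partial_{\omega_k}g(Y)\mid\xi])^2\le k!$. Each matrix product above has rank at most $2R+2$, and $\E(\xi'Q\xi)^2\le3\operatorname{rank}(Q)\|Q\|_F^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac d{ds}\E g(Y)\Big|^2\le Ch^{2k}\sum_{\omega_1,\ldots,\omega_k}\|S_{\omega_1}\cdots S_{\omega_k}\|_F^2\le Ch^{2k}\,T\,s_1\Big(\sum_\omega S_\omega^2\Big)^k .
\]
Since $2S_\omega^2\preceq X_iX_i'+\|X_i\|^2\iota_t\iota_t'$, we have $2\sum_\omega S_\omega^2\preceq\dr X'X+\dr\dc I$. Choose
\[
h=cT^{-1/(2k)}\big/\sqrt{\dr(\dc+\log n)}.
\]
Integrating over $s$ shows that, given $X$, the endpoint laws are within total variation distance $0.1$.

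Finally, $n\le T\dc$ implies $h\sqrt{\dr}\le cn^{-1/(2k)}$. With probability at least $0.95$, we have $\max_\Omega|\Gamma_{it}|\le Ch\sqrt{\dr}\log(en)$, which is at most one if $c$ is small. Replace $\Gamma$ by zero when this fails. The resulting endpoint models lie in $\mathcal P_{\rm ind}$, and their total variation distance is at most $0.05+0.1+2\times0.05=1/4$.\qed

\subsection{Proof of Theorem \ref{t:pooled}}

\subsubsection{Upper bound}

In Steps 1--3 we work in one block and write $N\ge T$ for its dimensions.

\emph{Step 1: most blocks are retained.} By \eqref{VX}, with probability at least $1-\alpha/8$ we have $\ip VX\ge NT/4$ and $s_1(V)\le C_2\sqrt N$. Since $\|X\|_F^2\le K^2NT$, the matrix $I-M_0$ has rank at most $K^2T/L^2$. Thus $|\ip V{X(I-M_0)}|\le C_2K^2NT/L\le NT/8$ for large $L$. It follows that
\[
\|XM_0\|_F\ge NT/(8\|V\|_F)\ge\sqrt{NT}/(8C_2).
\]
Given $X$, the difference $\|X_1M_0\|_F^2-\|X_2M_0\|_F^2$ has mean zero and variance at most $K^4NT^2$. Choosing first $L$ and then $C_1$ large, the block is retained with probability at least $1-\alpha/4$.

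In a retained block, $NT/L\le kL^2N+Ts_k(X_jM_0)^2$ for all $k\le T$. Hence
\begin{align}\label{flat}
N/(2L)\le s_k(X_jM_0)^2\le L^2N\qquad\text{for }k\le T/(2L^3).
\end{align}
Let $S=MX_2'X_2M$. Because $M_0-M$ has rank at most $2R$, \eqref{flat} gives $e_m(S)\ge c(NT)^m$ when $C_1$ is large.

\emph{Step 2: the remaining effect is small.} Let $G=MX_2'\Gamma_2M$, and set $G=0$ if the block is discarded. We claim that $s_1(G)$ has $L^p$ norm at most $C_p\sqrt{NT}$ for every $p$.

Both fits in step 2 of the algorithm have the form $\mathsf Y=\beta\mathsf X+\mathsf G+\mathsf U$ with $\operatorname{rank}(\mathsf G)\le R$. Therefore $s_{R+1}(\mathsf Y-\hat\tau\mathsf X)\le s_{R+1}(\mathsf Y-\beta\mathsf X)\le s_1(\mathsf U)$. Weyl's inequality gives $|\hat\tau-\beta|s_{2R+1}(\mathsf X)\le2s_1(\mathsf U)$, and \eqref{flat} gives $s_1(\mathsf X)\le Cs_{2R+1}(\mathsf X)$. Since $M$ annihilates the recorded vectors,
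\[
s_1(\mathsf GM)\le s_{R+1}(\mathsf Y-\hat\tau\mathsf X)+|\hat\tau-\beta|s_1(\mathsf X)+s_1(\mathsf U)\le Cs_1(\mathsf U).
\]
In the second fit, $\mathsf U$ is a $T\times T$ matrix that is conditionally $L\sqrt N$-sub-Gaussian. So on retained blocks, $s_1(\Gamma_1M)$ and $s_1(M_0X_1'\Gamma_1M)$ have $L^p$ norms at most $C_p\sqrt N$ and $C_p\sqrt{NT}$.

We now pass to the second half. Let $\Delta$ be diagonal with entries $+1$ on half 1 and $-1$ on half 2. Let the columns of $Q$ be an orthonormal basis for the column space of $\Gamma$. Put $\zeta_X=\|X'\Delta Q\|_F$ and $\zeta_\Gamma=\|\Gamma'\Delta Q\|_F$. The rows of $X$ and $\Gamma$ have squared norm at most $K^2T$. So, given $(X,\Gamma)$, both variables have second moment at most $RK^2T$. By the Khintchine--Kahane inequality, their $L^p$ norms are at most $C_p\sqrt T$. The identities
\[
\Gamma'\Gamma=2\Gamma_1'\Gamma_1-(\Gamma'\Delta Q)Q'\Gamma,\qquad X_2'\Gamma_2=X_1'\Gamma_1-(X'\Delta Q)Q'\Gamma
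\]
give $s_1(\Gamma M)\le\sqrt2s_1(\Gamma_1M)+\zeta_\Gamma$ and $s_1(G)\le s_1(M_0X_1'\Gamma_1M)+\zeta_Xs_1(\Gamma M)$. This proves the claim.

\emph{Step 3: the coefficients.} Condition on $X$, $\Gamma$, the coins and the first-half errors of all blocks. With $W=MX_2'U_2M$ we have $p_b(\beta+u)=e_m(G-uS+W)$. Let $\wedge^jW$ be the matrix of $j\times j$ minors of $W$. For a complex matrix $D$ and small $z$,
\[
\det(I+zD+zW)=\sum_{j\ge0}z^j\tr\big[\det(I+zD)\,(\wedge^j(I+zD)^{-1})(\wedge^jW)\big].
\]
Comparing coefficients of $z^m$ gives
\[
e_m(D+W)=e_m(D)+\sum_{j=1}^m\tr[\mathcal K_j(D)\,(\wedge^jW)],
\]
where $\mathcal K_j(D)$ is the coefficient of $z^{m-j}$ in $\det(I+zD)\wedge^j(I+zD)^{-1}$. Cauchy's estimate on $|z|=1/(2\|D\|_*)$ shows that $s_1(\mathcal K_j(D))\le2^{m+1}\|D\|_*^{m-j}$.

By the Cauchy--Binet formula, $\wedge^jW=\wedge^j(MX_2')\,(\wedge^jU_2)\,(\wedge^jM)$. The entries of $U_2$ are independent and centered. Hence its minors are centered and mutually uncorrelated, and those of order $j$ have variance at most $j!$. Also $j!\,\|\wedge^j(X_2M)\|_F^2\le\|X\|_F^{2j}$. The $j$th term of the sum therefore has conditional mean zero and second moment at most $C(NT)^j\|D\|_*^{2(m-j)}$.

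Take $D=G-uS$ with $u$ on the complex circle $|u|=(NT)^{-1/2}$, so that $\|D\|_*\le Rs_1(G)+K^2\sqrt{NT}$. By Step 2, on this circle the polynomial $p_b(\beta+u)-e_m(G-uS)$ has unconditional second moment at most $C(NT)^m$. Since $\operatorname{rank}(G)\le R$, expanding each minor by columns shows that $e_m(G-uS)$ is divisible by $u^{R+1}$. Parseval's identity now shows that, for $a\le R$, the coefficient of $u^a$ in $p_b(\beta+u)$ has second moment at most $C(NT)^{m+a}$. It also has conditional mean zero.

\emph{Step 4: pooling.} Let $\nu=\|\Omega\|_{2m}$. The blocks are conditionally independent. So for $a\le R$, the coefficient of $u^a$ in $\sum_bp_b(\beta+u)$ has second moment at most $C\sum_b(N_bT_b)^{m+a}\le C\nu^{2(m+a)}$. By Step 1 and Markov's inequality, with probability at least $1-\alpha/2$ the retained blocks carry half of $\sum_b(N_bT_b)^m=\nu^{2m}$. The leading coefficient then has modulus at least $c\nu^{2m}$. Divide by it. With probability at least $1-\alpha$, we obtain a monic polynomial $\sum_ac_au^a$ with
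\[
|c_a|\le\rho^{m-a}\quad\text{for }a\le R,\qquad\rho=C/\nu .
\]

Order its roots so that $|u_1|\le\cdots\le|u_m|$, and let $q=2^{m+1}$. Suppose that $|u_{R+1}|>q^{R+1}\rho$. Let $a\le R$ be the smallest index with $|u_{a+1}|>q^{a+1}\rho$. Up to sign, $c_a$ is a sum of at most $2^m$ products of $m-a$ roots. The product $u_{a+1}\cdots u_m$ exceeds each of the others in modulus by a factor of at least $q$. Thus $|c_a|\ge\frac12(q\rho)^{m-a}>\rho^{m-a}$, a contradiction. So $R+1$ of the $2R+1$ roots have modulus at most $q^{R+1}\rho$, and so does the median of the real parts.\qed

\subsubsection{An auxiliary lemma}

A word $w$ of length $|w|\ge1$ is a product of the letters $\Theta$ and $\Theta'$. For a square matrix $\Theta$ of any size and $s\in\{0,1\}$, let
\[
\tau_w(\Theta,s)=\tr w(\Theta)+s\,1\{|w|=1\}.
\]
A \emph{trace polynomial} is a real polynomial $\phi$ in the symbols $\tau_w$, where $\tau_w$ has weight $|w|$. We write $\phi(\Theta,s)$ for its value. Let $\mathcal M_r$ be the set of real square matrices, of all sizes, with rank at most $r$.

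\begin{lemma}\label{l:match}
There are finitely supported distributions $\pi_0,\pi_1$ on $\mathcal M_R$ such that $\int\phi(\Theta,0)\,d\pi_0=\int\phi(\Theta,1)\,d\pi_1$ for every trace polynomial of weight at most $2R$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $\psi$ has weight at most $2r$, and that $\psi(\cdot,0)$ and $\psi(\cdot,1)$ are each constant on $\mathcal M_r$. We show that the two constants are equal. This is clear for $r=0$, so let $r\ge1$. Writing $\Theta=AB'$ shows that both polynomial identities extend to complex matrices of rank at most $r$, with the prime denoting the unconjugated transpose.

Let $P(z)=\prod_{j\le r}(1+\theta_jz)$ be the numerator of the diagonal Pad\'e approximant of the exponential function, so that $P(z)/P(-z)=e^z+O(z^{2r+1})$. Taking logarithms gives $\sum_j\theta_j=1/2$ and $\sum_j\theta_j^k=0$ for odd $k$ with $3\le k\le2r$. Put
\[
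\Theta^*=\diag(\theta)\otimes\Upsilon,\qquad\Upsilon=\frac12\begin{pmatrix}1&-\mathrm i\\\mathrm i&1\end{pmatrix}.
\]
The matrix $\Upsilon$ is idempotent of rank one, and $\Upsilon\Upsilon'=\Upsilon'\Upsilon=0$. So $\Theta^*$ has rank at most $r$. Words that contain both letters have trace zero, and the others have trace $\sum_j\theta_j^{|w|}$. Hence $\tau_w(\Theta^*,0)=\tau_w(-\Theta^*,1)$ for all $|w|\le2r$, and the constants agree.

\emph{Step 2.} If the lemma fails, the two convex hulls of moment vectors are disjoint. They lie in a finite-dimensional space, so they can be properly separated. This gives $\phi$ of weight at most $2R$ with $\phi(\cdot,0)\ge0\ge\phi(\cdot,1)$ on $\mathcal M_R$, where the two functions are not both identically zero.

Consider the polynomials $u\mapsto\phi(u\Theta,s)$ for $\Theta\in\mathcal M_R$ and $s\in\{0,1\}$. None of them changes sign, so their largest degree is an even number $2k\le2R$. Let $g_s(\Theta)$ be the coefficient of $u^{2k}$. Then $g_0\ge0\ge g_1$ on $\mathcal M_R$, and $g=g_0-g_1$ is positive at some point of $\mathcal M_R$.

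We claim that $g(\Theta_1)>0$ for some $\Theta_1\in\mathcal M_k$. In a dimension where $g$ is positive somewhere on $\mathcal M_R$, average $g(O_1\Theta O_2)$ over orthogonal matrices $O_1,O_2$. The average is not identically zero, and it depends only on the singular values of $\Theta$. On diagonal matrices it is a form of degree $k$ in the squared entries. Each of its monomials involves at most $k$ entries, so it is nonzero at a diagonal matrix of rank at most $k$. The claim follows.

\emph{Step 3.} We have $\tau_w(\Theta\oplus u\Theta_1,s)=\tau_w(\Theta,s)+u^{|w|}\tr w(\Theta_1)$. So the coefficient of $u^{2k}$ in $\phi(\Theta\oplus u\Theta_1,s)$ equals $\psi(\Theta,s)$, for a trace polynomial $\psi$ of weight at most $2(R-k)$. Let $\Theta\in\mathcal M_{R-k}$. Then $\Theta\oplus u\Theta_1\in\mathcal M_R$, where the homogeneous parts of $\phi(\cdot,s)$ of degree above $2k$ vanish. The parts of degree below $2k$ do not contribute to this coefficient. Hence $\psi(\Theta,s)=g_s(\Theta_1)$ on $\mathcal M_{R-k}$. Step 1 now gives $g(\Theta_1)=0$, a contradiction.
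\end{proof}

\subsubsection{Lower bound}

Pad the matrices in Lemma \ref{l:match} with zeros to a common size $D=D(R)$. Consider one block with $N\ge T$, and let $X$ consist of independent random signs. Let $\Xi$ be a $T\times D$ matrix with i.i.d.\ entries from a bounded distribution whose first $4R$ moments are standard normal. Gauss--Hermite quadrature provides such a distribution. For $s\in\{0,1\}$, model $s$ draws $\Theta\sim\pi_s$ and sets
\[
\beta=sh,\qquad\Gamma=hX\Xi\Theta\Xi',\qquad U=Z,
\]
independently across blocks, with $h=c/\|\Omega\|_{4R+2}$. Then $|\Gamma_{it}|\le ChT\le1$ for small $c$, so both models lie in $\mathcal P_{\rm ind}$. Fix $X$, and write $\mu=hX(sI+\Xi\Theta\Xi')$, so that $Y=\mu+Z$.

\emph{The first $2R$ moments of $\mu$ agree in the two models.} These moments are unchanged if $\Xi$ is replaced by a Gaussian matrix. For any $T\times T$ matrix $A$, the variable $\ip A{\Xi\Theta\Xi'}$ is then a Gaussian quadratic form with matrix $\Theta\otimes A$. Given $\Theta$, the $j$th cumulant of $\ip A{sI+\Xi\Theta\Xi'}$ is therefore
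\[
\frac{(j-1)!}2\sum_{|w|=j}\tau_w(\Theta,s)\tr w(A).
\]
Its $j$th moment is thus a trace polynomial of weight $j$, and Lemma \ref{l:match} applies.

\emph{The higher moments are small.} Let $\epsilon^2=h^2s_1(X)^2T$, and let $\tilde\mu$ be an independent copy of $\mu$. Write $\xi_a$ for the columns of $\Xi$. The terms of $\ip\mu{\tilde\mu}$ that involve $sI$ are bounded by $C\epsilon^2$. The rest is a bounded linear combination of the products
\[
h^2(\xi_a'X'X\tilde\xi_{\tilde a})(\xi_b'\tilde\xi_{\tilde b}).
\]
Given $\tilde\Xi$, the two factors are sub-Gaussian with constants $Cs_1(X)^2\sqrt T$ and $C\sqrt T$. Hence $\|\E\mu^{\otimes j}\|^2=\E\ip\mu{\tilde\mu}^j\le j!\,(C\epsilon^2)^j$ for all $j$.

\emph{Hellinger distance.} Let $\mathcal L_s(y)=\E\exp(\ip\mu y-\|\mu\|_F^2/2)$ be the density of $Y$ in model $s$ relative to the standard normal law. Its Hermite component of degree $j$ is determined by $\E\mu^{\otimes j}$ and has squared norm $\|\E\mu^{\otimes j}\|^2/j!$. For $\epsilon$ below a small constant, it follows that
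\[
\operatorname{var}\mathcal L_s(Z)\le C\epsilon^2,\qquad\E(\mathcal L_0(Z)-\mathcal L_1(Z))^2\le C\epsilon^{4R+2}.
\]
The function $\mathcal L_0$ is convex with mean one, so (f) gives $P(\mathcal L_0(Z)<1/2)\le e^{-c/\epsilon^2}$. Therefore
\[
\E(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1})^2\le2\E(\mathcal L_0-\mathcal L_1)^2+\E\big[(\mathcal L_0+\mathcal L_1)1\{\mathcal L_0<1/2\}\big]\le C\epsilon^{4R+2}.
\]
The left side is at most two, so the final bound holds for every $\epsilon$ after increasing $C$. Averaging over $X$ bounds the squared Hellinger distance in this block by $C(h^2NT)^{2R+1}$.

Squared Hellinger distance is subadditive over independent blocks. Its total is at most $C(h\|\Omega\|_{4R+2})^{4R+2}$, which is at most $1/16$ for small $c$. The total variation distance is then at most $1/4$.\qed

\end{document}
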